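# Upper Bounds with an Error Guarantee for a Competitive Facility Location Problem with the Prescribed Choice of Suppliers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A leader and a follower open facilities in turn, and every consumer goes to the open facility it likes best. Beresnev and Mel'nikov bounded the leader's optimal noncooperative profit on the extensions of a partial solution, assuming monotone profits. We give an estimating problem of the same order of size that is valid for all nonnegative profits. For monotone profits its value never exceeds their bound, and its error is at most the fixed cost of the follower's reply to the solution it produces. On networks of bounded treewidth, with preferences given by distance and a common tie-breaking rule, a polynomial-size extension is exact; on trees quadratic size suffices. Reducing the general error guarantee by any constant factor is $\Sigma_2^P$-hard, even on planar networks.

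**Keywords:** *bilevel programming, optimal noncooperative solution, upper bound, estimating problem, treewidth, polynomial hierarchy*

## INTRODUCTION

We study a Stackelberg game between two firms. The *leader* opens facilities at some of $m$ sites, the *follower* replies at some of the remaining ones, and each of $n$ consumers is served by the open facility that it ranks highest. Both firms maximize revenue less fixed costs. Among equally profitable replies, the follower takes one that is worst for the leader.

Implicit enumeration for this problem needs an upper bound on the leader's profit when some of the leader's decisions are fixed. The main theorem of Beresnev and Mel'nikov [4] obtains such a bound from a single-level *estimating problem*. It assumes that profits are monotone in the consumers' preferences, and it does not estimate the error. On the tree networks tested in [4], the bound was on average 2.7 to 5.3 times the best profit found.

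Later work on this and related models strengthens the high-point relaxation by generating cuts [5–7]. The schemes in [5, 6] reach an optimal solution, in [6] by drawing on an exponential family of inequalities. For general bilevel programs, Shi, Prokopyev, and Ralphs [17] obtain a hierarchy of bounds by requiring the follower to be locally optimal; see also [3]. Mel'nikov [15] studied the complexity of solving our problem exactly. We know of no earlier error guarantee for an estimating problem of polynomial size in this model.

This article gives such a guarantee and shows that its constant is optimal.

* We construct an estimating problem with $2m$ Boolean variables and $O(mn)$ continuous variables and constraints. It is valid without monotonicity. For monotone profits it dominates the bound of [4] on every partial solution, and its error is at most the follower's fixed cost (Theorem 1). The bound of [4] has no guarantee of this kind, even on stars.
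* Suppose that preferences come from distances in a network, with a common tie-breaking rule. If the network has bounded treewidth, polynomially many further continuous variables and constraints make the bound exact. On trees $O(m^2)$ suffice, the same order as in [4] (Theorem 2). The hierarchy of [17] can need $\Omega(m)$ levels already at treewidth 2.
* Unless the polynomial hierarchy collapses, no method that solves polynomially many integer programs of polynomial size improves the guarantee by a constant factor, even on planar networks (Theorem 3). This includes cut generation with polynomially many rounds. A second form of the guarantee has an optimal constant among bounds given by one estimating problem, unless $\mathrm{NP}=\mathrm{coNP}$ (Theorem 4).

Several ideas are borrowed. Testing a reply against the opening of one more facility underlies [4] and the first level of [17]. Summing such tests is familiar from local search for facility location [2]. Dynamic programs were written as linear systems in [14], and such systems certify the follower's optimality in [13]. Dynamic programming for noncompetitive location on tree-like networks is classical; compare also Ageev's solvability criterion [1]. Our planar reduction uses standard cyclic variable gadgets, and the related $(r|p)$-centroid problem is known to be $\Sigma_2^P$-hard in the plane [9].

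Section 1 describes the model and the bound of [4]. Section 2 introduces the new bound, Section 3 treats networks, and Section 4 proves the negative results. The results concern the size and accuracy of integer programs; we report no simulations.

## 1. THE COMPETITIVE FACILITY LOCATION PROBLEM AND PARTIAL SOLUTIONS

Let $I=\{1,\dots,m\}$ be the set of sites and $J=\{1,\dots,n\}$ the set of consumers. Opening site $i$ costs the leader $f_i$ and the follower $g_i$. Serving consumer $j$ from $i$ brings the profit $p_{ij}$. All data are nonnegative integers, except that a cost $+\infty$ forbids a site to a firm. Write $f(X)=\sum_{i\in X}f_i$ and $g(Z)=\sum_{i\in Z}g_i$, and put
$$W=\sum_{j\in J}\max_{i\in I}p_{ij},\qquad Q=W+1.$$

Consumer $j$ has a linear order $\succ_j$ on $I$. We add a dummy site $0$, ranked last by everyone, with $p_{0j}=0$. For $A\subseteq I$, let $i_j(A)$ be the best element of $A\cup\{0\}$ for $j$. The profits are *monotone* if $i\succ_jk$ implies $p_{ij}\ge p_{kj}$.

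Suppose that the leader opens $X$. A *reply* to $X$ is a set $Z\subseteq I\setminus X$ with $g(Z)<\infty$. The *supplier* of $j$ is then $s_j=i_j(X\cup Z)$. The leader's revenue and the profits of the two firms are
$$r(X,Z)=\sum_{j:\,s_j\in X}p_{s_jj},\qquad L(X,Z)=r(X,Z)-f(X),\qquad F(X,Z)=\sum_{j:\,s_j\in Z}p_{s_jj}-g(Z).$$
A *best reply* maximizes $F$ and, subject to this, minimizes $r$. Since $F$ is an integer and $0\le r<Q$, the best replies are exactly the maximizers of
$$\Phi(X,Z)=Q\,F(X,Z)-r(X,Z).$$
Let $\varphi(X)$ be the value of $L(X,Z)$ at a best reply $Z$, and let $\gamma(X)$ be the least fixed cost $g(Z)$ of a best reply. The empty reply gives $F=0$, so $\gamma(X)\le W$.

A *partial solution* $y\in\{0,1,*\}^m$ closes the sites of $I^0=\{i\mid y_i=0\}$ to the leader and opens those of $I^1=\{i\mid y_i=1\}$. We assume $f(I^1)<\infty$ and put
$$P(y)=\{X\mid I^1\subseteq X\subseteq I\setminus I^0,\ f(X)<\infty\},\qquad \mathrm{OPT}(y)=\max_{X\in P(y)}\varphi(X).$$
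Thus $\mathrm{OPT}(y)$ is the value of an optimal noncooperative solution in the sense of [4]. We omit $y$ when all its components are free.

We now recall the bound of [4]. For $I^1\subseteq A\subseteq I\setminus I^0$, let
$$J_i(A)=\{j\mid i\succ_j i_j(A)\},\qquad R(A)=\Big\{i\in I\setminus A\ \Big|\ \sum_{j\in J_i(A)}p_{ij}<g_i\Big\}.$$
Let $S(A)$ consist of the sites $i\in I\setminus(A\cup I^0)$ with the following two properties:

* $\sum_{j\in J_i(A)}(p_{ij}-p_{i_j(A)j})\le f_i$;
* if $j\in J_i(A)$ and $i\succeq_jk\succ_j i_j(A)$, then $k\in R(A)$.

Given $i_0\in I\setminus I^0$ and $j_0\in J$, take $A=I^1\cup\{i_0\}$ and $N=\{i\mid i\succ_{j_0}i_0\}$. For $k\in N$, let $J(k)$ be the set of consumers $j$ such that, for all $i\in I$,
$$i\succ_j i_j(A)\ \Rightarrow\ i\in N\cup R(A),\qquad\quad i\succ_jk\ \Rightarrow\ i\in N\cup I^0\cup S(A). \tag{1}$$
The set $I_{j_0}(y)$ consists of those $i_0\in I\setminus I^0$ for which $N\cap I^1=\varnothing$ and $g_k>\sum_{j\in J(k)}p_{kj}$ for all $k\in N$. The estimating problem of [4] has the optimal value
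$$B(y)=\max_{X\in P(y)}\Big(-f(X)+\sum_{j:\ i_j(X)\in I_j(y)}p_{i_j(X)j}\Big),$$
and the theorem of [4] states that $\mathrm{OPT}(y)\le B(y)$ for monotone profits.

## 2. THE BOUNDING FUNCTION AND ITS ERROR

Consider the following mixed integer linear program $\mathfrak E(y)$:
$$\max\Big(-\sum_{i\in I}f_ix_i+\sum_{j\in J}\sum_{i\in I}p_{ij}x_{ij}\Big), \tag{2}$$
$$x_i+z_i\le1,\qquad 0\le x_{ij}\le x_i,\qquad 0\le z_{ij}\le z_i,\qquad i\in I,\ j\in J, \tag{3}$$
$$x_{0j}+\sum_{i\in I}(x_{ij}+z_{ij})=1,\qquad x_{0j}\ge0,\qquad z_{0j}=0,\qquad j\in J, \tag{4}$$
$$\sum_{k:\,k\succeq_ji}(x_{kj}+z_{kj})\ge x_i+z_i,\qquad i\in I,\ j\in J, \tag{5}$$
$$\sum_{j\in J}p_{kj}z_{kj}\ge g_kz_k,\qquad k\in I, \tag{6}$$
$$\sum_{j\in J}\ \sum_{i\in I\cup\{0\}:\ k\succ_ji}\Big((Qp_{kj}+p_{ij})x_{ij}+Q(p_{kj}-p_{ij})z_{ij}\Big)\le Qg_k,\qquad k\in I, \tag{7}$$
$$x_i,z_i\in\{0,1\}\quad(i\in I),\qquad x_i=y_i\quad(i\in I^0\cup I^1). \tag{8}$$
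Variables with infinite cost are fixed at zero, and (6), (7) are imposed only for $g_k<\infty$. Let $H(y)$ denote the optimal value. To a feasible solution we associate the sets $X=\{i\mid x_i=1\}$ and $Z=\{i\mid z_i=1\}$.

**Lemma 1.** *A feasible solution of $\mathfrak E(y)$ is determined by $(X,Z)$ and has the value $L(X,Z)$. If $X\in P(y)$ and $Z$ is a best reply to $X$, then $(X,Z)$ is feasible.*

*Proof.* Let $s=i_j(X\cup Z)$. By (3), $x_{kj}=z_{kj}=0$ for $k\succ_js$. If $s\ne0$, then (4) and (5) with $i=s$ give $x_{sj}+z_{sj}=1$, and (3) assigns this unit to the owner of $s$. If $s=0$, then $x_{0j}=1$. So the continuous variables indicate the suppliers, and (2) equals $L(X,Z)$. Conversely, these indicators satisfy (3)–(5).

Let $Z$ be a best reply. Closing a site $k\in Z$ saves the follower $g_k$ and loses at most $\sum_jp_{kj}z_{kj}$, which gives (6). For $k\in X\cup Z$, the left side of (7) is zero. For any other $k$ with $g_k<\infty$, the left side minus the right side equals $\Phi(X,Z\cup\{k\})-\Phi(X,Z)\le0$. □

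We measure the failure of monotonicity at site $k$ by
$$\kappa_k=\sum_{j\in J}\ \max_{i:\,k\succeq_ji}(p_{ij}-p_{kj})\ge0.$$
All $\kappa_k$ vanish when the profits are monotone.

**Lemma 2.** *If $(X,Z)$ is feasible for $\mathfrak E(y)$, then every reply $Z'$ to $X$ satisfies*
$$L(X,Z)\le L(X,Z')+\sum_{k\in Z'\setminus Z}(g_k+\kappa_k).$$

*Proof.* Let $k\in Z'\setminus Z$. Drop the nonnegative terms $p_{ij}x_{ij}$ from (7), divide by $Q$, and rearrange:
$$\sum_j\sum_{i:\,k\succ_ji}p_{ij}x_{ij}\le g_k+\sum_j\sum_{i:\,k\succ_ji}(p_{ij}-p_{kj})(x_{ij}+z_{ij})\le g_k+\kappa_k. \tag{9}$$
Suppose that the leader serves $j$ against $Z$ but not against $Z'$. Then $j$ prefers some $k\in Z'\setminus Z$ to $i_j(X)$, so the revenue from $j$ occurs on the left of (9) for this $k$. Summing (9) over $Z'\setminus Z$ therefore bounds $r(X,Z)-r(X,Z')$ as required. □

The bound $B(y)$ uses the sets $R(A)$ and $S(A)$ to discard sites. The next lemma shows that $\mathfrak E(y)$ takes both into account automatically.

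**Lemma 3.** *Let the profits be monotone, and let $(X,Z)$ be an optimal solution of $\mathfrak E(y)$ with $|X|$ least. If $I^1\subseteq A\subseteq X$, then $Z\cap R(A)=\varnothing$ and $X\cap S(A)=\varnothing$.*

*Proof.* All consumers served by a site $k\in Z$ lie in $J_k(A)$. Hence (6) gives $k\notin R(A)$.

Suppose that $i\in X\cap S(A)$, and put $X'=X\setminus\{i\}\supseteq A$. In passing from $(X,Z)$ to $(X',Z)$, only the consumers served by $i$ change their supplier. Such a consumer $j$ lies in $J_i(A)$, and its new supplier $i'$ satisfies $i\succ_ji'\succeq_ji_j(A)$. Thus $i'=i_j(A)$ or $i'\in R(A)$, and in both cases $i'\notin Z$. So the variables $z_{kj}$ are unchanged and (6) still holds. By monotonicity, the leader's revenue falls by at most $\sum_{j\in J_i(A)}(p_{ij}-p_{i_j(A)j})\le f_i$. Hence $L(X',Z)\ge L(X,Z)$.

It remains to check (7) for $(X',Z)$. If $k\in R(A)$, only consumers in $J_k(A)$ contribute, and the left side is at most $Q(g_k-1)+W<Qg_k$.

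Let $k\notin R(A)$, and let $j$ move from $i$ to $i'$. Its old contribution to (7) is nonnegative, and its new one is zero unless $k\succ_ji'$. In that case $k\succ_ji_j(A)$, so the definition of $S(A)$ forces $k\succ_ji$. The contribution then changes from $Qp_{kj}+p_{ij}$ to $Qp_{kj}+p_{i'j}$ and does not grow.

Thus $(X',Z)$ is also optimal, contrary to the choice of $X$. □

**Theorem 1.** *Let $y$ be a partial solution, $(X^0,Z^0)$ an optimal solution of $\mathfrak E(y)$, and $\overline Z$ a best reply to $X^0$. For arbitrary nonnegative profits,*
$$\varphi(X^0)\le\mathrm{OPT}(y)\le H(y)\le\varphi(X^0)+\sum_{k\in\overline Z\setminus Z^0}(g_k+\kappa_k). \tag{10}$$
*For monotone profits,*
$$\mathrm{OPT}(y)\le H(y)\le\min\big\{B(y),\ \varphi(X^0)+\gamma(X^0)\big\}. \tag{11}$$

*Proof.* Lemmas 1 and 2 give everything except $H(y)\le B(y)$. Take $(X,Z)$ as in Lemma 3. It suffices to show that $i_0\in I_{j_0}(y)$ whenever $p_{i_0j_0}x_{i_0j_0}>0$.

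Define $A$, $N$, and $J(k)$ for this pair as in Section 1. Since $i_0$ supplies $j_0$, the set $N$ misses $X\cup Z$. In particular $N\cap I^1=\varnothing$, and also $i_0\notin I^0$.

Let $k\in N$ with $g_k<\infty$, and let $j\in J(k)$. By Lemma 3, $N\cup R(A)$ misses $Z$, so the first condition in (1) shows that the leader serves $j$. Likewise $N\cup I^0\cup S(A)$ misses $X$, and $k\notin X$, so the second condition shows that $j$ prefers $k$ to its supplier. Consumer $j_0$ prefers $k$ to its supplier as well. All terms in (7) are nonnegative by monotonicity, and therefore
$$Qg_k\ge Q\sum_{j\in J(k)}p_{kj}+p_{i_0j_0}>Q\sum_{j\in J(k)}p_{kj}.$$
Hence $i_0\in I_{j_0}(y)$. □

The guarantee also has a form that does not mention $X^0$. Let $\mathrm{OPT}_\lambda(y)$ be the optimal noncooperative value after all the follower's costs are multiplied by $\lambda$.

**Corollary 1.** *For monotone profits and every $\lambda\ge1$,*
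$$H(y)\le\Big(1-\frac1\lambda\Big)\mathrm{OPT}_\lambda(y)+\frac W\lambda.$$

*Proof.* Let $Z'$ be a best reply to $X^0$ at the costs $\lambda g$, and put $\ell=L(X^0,Z')\le\mathrm{OPT}_\lambda(y)$. The follower's profit is nonnegative, so $\lambda g(Z')\le W-r(X^0,Z')\le W-\ell$. By Lemma 2, $H(y)\le\ell+(W-\ell)/\lambda$. □

**Example.** Take a star with center $o$, a leaf $e$ at distance 1, and leaves $a_1,\dots,a_q$ at distance 2, where $q\ge2$. Every vertex is a site. The consumers are $a_1,\dots,a_q$; they prefer nearer sites and bring profit 1 at any site. Let $f_e=0$, $f_{a_t}=2$, and $g_o=2$, and let all other costs be infinite.

For $A=\{e\}$ we have $o\notin R(A)$, so no $a_t$ lies in $S(A)$. For the pair $(e,a_t)$ this gives $J(o)=\{a_t\}$, and hence $e\in I_{a_t}(y)$. Thus $B=q=W$.

Now let $(X,Z)$ be feasible for $\mathfrak E$, with $h$ of the leaves $a_t$ in $X$. If the leader serves no other consumer, then $L=-h$. Otherwise $o\notin Z$, and (7) gives $(Q+1)(q-h)\le2Q$. Then $h=q-1$ and $L=2-q\le0$. So $H=\mathrm{OPT}=0$. The error of $B$ is $q$, although the follower never spends more than 2.

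## 3. THE EXACT BOUNDING FUNCTION FOR NETWORKS OF BOUNDED TREEWIDTH

In a *network instance*, $I=J=V$ is the vertex set of a connected graph $G$ with positive edge lengths. Consumers prefer nearer sites, and ties are resolved by one numbering of $V$ common to all consumers. Profits need not be monotone in this section.

For $v\ne k$, fix a neighbor $\pi_k(v)$ of $v$ on a shortest path to $k$. Moving from $v$ to $\pi_k(v)$ reduces the distance to $k$ by the length of the edge, and reduces no other distance by more. Hence
$$k\succ_vi\quad\Rightarrow\quad k\succ_{\pi_k(v)}i. \tag{12}$$

A *label* is a pair $(k,\mathsf L)$ with $k\in V$, or $(k,\mathsf F)$ with $g_k<\infty$. It names a supplier and its owner. A *labeling* $\sigma$ assigns a label to each vertex, and a vertex $v\in I^1$ may receive only $(v,\mathsf L)$.

We call $\sigma$ *consistent on an edge* if the following holds for both orderings $(v,u)$ of its ends. Either $\sigma(v)=\sigma(u)$, or the sites $k$ of $\sigma(v)$ and $i$ of $\sigma(u)$ satisfy $k\succ_vi$ and $u\ne\pi_k(v)$. The last condition is void for $k=v$. A labeling is *consistent* if it is consistent on all edges.

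For $X\supseteq I^1$ and a reply $Z$ with $X\cup Z\ne\varnothing$, let $\sigma^{X,Z}$ label each vertex by its supplier and the owner of that supplier.

**Lemma 4.** *The consistent labelings are exactly the labelings $\sigma^{X,Z}$.*

*Proof.* By (12), every $\sigma^{X,Z}$ is consistent. Conversely, let $\sigma$ be consistent. A label with site $k$ persists along the path $v,\pi_k(v),\dots,k$, so it is also the label of $k$. Put
$$X=\{k\mid\sigma(k)=(k,\mathsf L)\},\qquad Z=\{k\mid\sigma(k)=(k,\mathsf F)\}.$$
Every label in use names a site of $X\cup Z$ and its correct owner.

We show that $\sigma(v)$ names $k=i_v(X\cup Z)$, by induction on the distance from $v$ to $X\cup Z$. This is clear if $v=k$. Otherwise $u=\pi_k(v)$ has supplier $k$ by (12), and $\sigma(u)$ names $k$ by induction. If $\sigma(v)\ne\sigma(u)$, then $v$ would prefer another site of $X\cup Z$ to $k$, which is impossible. □

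Give a label $\alpha$ at a vertex $v$ the weight
$$\omega_v(\alpha;x)=\begin{cases}-p_{vv}-Q^2(1-x_v),&\alpha=(v,\mathsf L),\\ -p_{kv}-Q^2x_v,&\alpha=(k,\mathsf L),\ k\ne v,\\ Q(p_{vv}-g_v)-Q^2x_v,&\alpha=(v,\mathsf F),\\ Qp_{kv}-Q^2x_v,&\alpha=(k,\mathsf F),\ k\ne v.\end{cases}$$
These weights are affine in $x$, while the set of consistent labelings does not depend on $x$.

**Lemma 5.** *Let $(X,Z)$ be feasible for $\mathfrak E(y)$. Then $Z$ is a best reply to $X$ if and only if*
$$\Phi(X,Z)\ge\sum_{v\in V}\omega_v(\sigma(v);x)\qquad\text{for all consistent }\sigma. \tag{13}$$

*Proof.* For $\sigma=\sigma^{X',Z'}$, the right side equals $\Phi(X',Z')-Q^2|X\triangle X'|$. If $X'\ne X$, this is at most $QW-Q^2<-W\le\Phi(X,\varnothing)$. By Lemma 4, a best reply therefore satisfies (13).

Conversely, (13) gives $\Phi(X,Z)\ge\Phi(X,Z')$ for every reply $Z'$, except possibly when $X=Z'=\varnothing$. In that case, summing (6) gives $\Phi(\varnothing,Z)\ge0=\Phi(\varnothing,\varnothing)$. □

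**Theorem 2.** *Fix $w$. Consider a network instance with arbitrary nonnegative profits, and a partial solution $y$ such that $G-I^1$ has treewidth at most $w$. In polynomial time one can add $O(m^{w+2})$ continuous variables and linear constraints to $\mathfrak E(y)$ so that its feasible pairs are exactly those with $X\in P(y)$ and $Z$ a best reply to $X$. The optimal value is then $\mathrm{OPT}(y)$. If $G$ is a tree, $O(m^2)$ variables and constraints suffice.*

*Proof.* By Lemmas 1 and 5, we only need to express (13). Its left side is the linear function
$$\Phi=Q\Big(\sum_{i,j}p_{ij}z_{ij}-\sum_ig_iz_i\Big)-\sum_{i,j}p_{ij}x_{ij}.$$

*Bounded treewidth.* Find a rooted tree decomposition of $G-I^1$ of width at most $w$ with at most $m$ nodes [8], and add $I^1$ to every bag. This gives a tree decomposition of $G$ in which each bag $D_t$ has at most $(2m)^{w+1}$ labelings. Let $C_t$ be the intersection of $D_t$ with the parent bag, and let $C_t=\varnothing$ at the root.

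Introduce a free variable $\mu_t(\tau)$ for each labeling $\tau$ of $C_t$. For every labeling $\sigma$ of $D_t$ that is consistent on the edges inside $D_t$, impose
$$\mu_t(\sigma|_{C_t})\ge\sum_{v\in D_t\setminus C_t}\omega_v(\sigma(v);x)+\sum_{t'\text{ a child of }t}\mu_{t'}(\sigma|_{C_{t'}}). \tag{14}$$
Finally, impose $\Phi\ge\mu_{\rm root}$.

Each vertex lies in $D_t\setminus C_t$ for exactly one $t$. So summing (14) over the restrictions of a consistent labeling gives (13).

Conversely, assume (13). Define $\mu_t(\tau)$, from the leaves upward, as the maximum of the right side of (14) over all labelings of $D_t$ extending $\tau$, with a penalty $K$ subtracted for the inconsistent ones. Then (14) holds. Moreover, $\mu_{\rm root}$ is the maximum, over all labelings of $V$, of the total weight minus $K$ times the number of inconsistent bags. Every edge lies in a bag, and consistent labelings exist. For large $K$ the maximum is therefore attained at a consistent labeling, and $\Phi\ge\mu_{\rm root}$.

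*Trees.* Root $G$ and use the system
$$\mu_v(\alpha)=\omega_v(\alpha;x)+\sum_{u\text{ a child of }v}\nu_u(\alpha),\qquad \Phi\ge\mu_{\rm root}(\alpha),\qquad \nu_u(\alpha)\ge\mu_u(\beta).$$
In the last family, $\alpha$ at the parent $v$ and $\beta$ at the child $u$ range over the pairs consistent on $uv$. The same summation and penalty arguments show that this system expresses (13). It remains to write the last family with $O(m)$ constraints per edge.

There are $O(m)$ pairs with $\alpha=\beta$. Let $T_u$ be the subtree rooted at $u$. Distinct labels $\alpha$ and $\beta$, with sites $k$ and $i$, are consistent exactly when
$$k\notin T_u,\qquad i\in T_u,\qquad k\succ_vi,\qquad i\succ_uk.$$
The orders $\succ_u$ and $\succ_v$ agree on $T_u$, and they also agree on its complement. List the labels allowed at $u$ with sites in $T_u$ as $\beta_1,\beta_2,\dots$, from best to worst. Those consistent with $\alpha$ form an interval in this list. As $k$ becomes worse, both ends of the interval move weakly to the right.

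Discard the empty intervals and group the others as follows. At step $s$, let $e_s$ be the right end of the first remaining interval. Remove, as group $s$, all remaining intervals whose left end is at most $e_s$. Every interval of group $s$ contains $e_s$ and lies in $(e_{s-1},e_{s+1}]$. Here $e_0=0$, and for the last group $e_{s+1}$ is the length of the list.

For $e_{s-1}<h\le e_{s+1}$, introduce a variable $\eta_{sh}\ge\mu_u(\beta_h)$. For $h\ne e_s$, require $\eta_{sh}\ge\eta_{sh'}$, where $h'$ is the neighbor of $h$ in the direction of $e_s$. The least possible value of $\eta_{sh}$ is the maximum of $\mu_u$ over the positions between $h$ and $e_s$. So the constraints for a label $\alpha$ with interval $[h_1,h_2]$ in group $s$ can be replaced by
$$\nu_u(\alpha)\ge\eta_{sh_1},\qquad \nu_u(\alpha)\ge\eta_{sh_2}.$$
Each position lies in at most two ranges $(e_{s-1},e_{s+1}]$, so each edge needs $O(m)$ variables and constraints. □

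With this bounding function, the branch-and-bound algorithm of [4] stops at its initial step on a tree. On a general network, it need not branch further once deleting the leader's fixed facilities leaves treewidth at most $w$.

## 4. THE LIMITS OF ACCURACY OF UPPER BOUNDS

For $c\ge0$, call a number $H'$ a *$c$-accurate bound* if
$$\mathrm{OPT}(y)\le H'\le\max_{X\in P(y)}\big(\varphi(X)+c\,\gamma(X)\big).$$
By Theorem 1, $H(y)$ is 1-accurate for monotone profits. By the example, $B(y)$ is not $c$-accurate for any constant $c$.

**Theorem 3.** *Fix $0\le c<1$. It is $\Sigma_2^P$-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}>cW$ for network instances with monotone profits on planar graphs of maximum degree 3. In particular, computing a $c$-accurate bound for these instances is $\Sigma_2^P$-hard.*

*Proof.* The second assertion follows from the first, because $\gamma(X)\le W$.

Given a CNF formula $\psi(u,v)$, it is $\Sigma_2^P$-hard to decide whether some assignment $u$ makes $\psi(u,\cdot)$ unsatisfiable [18]. Add the literal $\neg s$, with $s$ a new variable, to every clause. Split the long clauses and remove crossings with Lichtenstein's gadget [12]. Both steps only add existentially quantified variables. We obtain a CNF formula $\chi(u,v,s,t)$, with at most three literals per clause and a connected planar incidence graph, such that
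$$\exists t\ \chi(u,v,s,t)\iff\neg s\vee\psi(u,v).$$

*The network.* Replace each variable of $\chi$ by a cycle on which $2d$ *literal vertices* alternate with $2d$ *link vertices*, where $d$ is the number of occurrences of the variable plus 2. The literal vertices are alternately called true and false. Join each *clause vertex* to a literal vertex of the appropriate sign for each of its literals. Use distinct literal vertices, in the cyclic order of the planar embedding.

For each variable in $u$, attach a pendant path with two edges to an unused true vertex, and another to an unused false vertex. The middle vertex of such a path is a *switch*, and its end is a *guard*. Finally, attach a path $k^*,j^*,i^*$ to an unused true vertex $k^*$ of $s$. The graph is planar and has maximum degree 3.

The edges between switches and guards have length 2, the edge $j^*i^*$ has length 4, and all other edges have length 3. Let $M$ be a positive integer. Put $b_j=2$ for link vertices, clause vertices, and switches, put $b_{j^*}=M$, and put $b_j=0$ elsewhere. Let $p_{ij}=b_j$ if $i$ is within distance 4 of $j$, and $p_{ij}=0$ otherwise. These profits are monotone, and they vanish unless $i$ and $j$ are equal or adjacent.

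The follower's cost is $M+1$ at $k^*$ and 2 at the other literal vertices. The leader's cost is 2 at the guards and 0 at $i^*$. All remaining costs are infinite. Since $W\le M+2m$, we can choose $M=O(m)$ with $M>cW$.

*The profits.* An open guard earns exactly its cost. So the leader's profit is $M$ if $i^*\in X$ and $k^*\notin Z$, and it is 0 otherwise. The follower's profit is the sum of the following terms:

* for each variable, twice the number of its link vertices and unguarded switches adjacent to $Z$, minus twice the number of its literal vertices in $Z$;
* for each clause, 2 if its vertex is adjacent to $Z$, and 0 otherwise;
* a bonus of 1 if $k^*\in Z$.

All terms except the bonus are even.

On a cycle, $h$ literal vertices cover at most $\min(2h,2d)$ link vertices. Without the switches, the variable term is therefore at most $2d$. Equality holds only for the two *pure* choices: all true vertices, or all false vertices. Any other choice loses at least 2, and gains at most one switch more than the better pure choice. So the variable term always has a pure maximizer. If exactly one switch is unguarded, the pure choice adjacent to it is the only maximizer.

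*The two cases.* Suppose that $\psi(u,\cdot)$ is satisfiable for every $u$. Given $X$, choose pure maximizers for the variables in $u$, and extend them to an assignment satisfying $\chi$ with $s=1$. This reply maximizes all terms at once, including the bonus. So every best reply contains $k^*$, and $\mathrm{OPT}=0$.

Suppose that $\psi(u,\cdot)$ is unsatisfiable for some $u$. Let the leader open $i^*$ and guard exactly the switches that disagree with $u$. An assignment satisfying $\chi$ with this $u$ and $s=0$ maximizes all the even terms. Every best reply must do the same, since the bonus cannot make up a loss of 2. A best reply thus encodes an assignment satisfying $\chi$ with this $u$, and so has $s=0$. Hence $k^*\notin Z$ and $\mathrm{OPT}=M>cW$. □

The gadget also separates Theorem 2 from the hierarchy of [17]. Keep only the cycle of $s$, with arbitrary $d\ge2$, and its pendant path. This network has $m=4d+2$ vertices, treewidth 2, and $\mathrm{OPT}=0$. Against $X=\{i^*\}$, the all-false reply is strictly better for the follower than every other reply except the all-true one. So a relaxation that tests only changes of fewer than $2d=(m-2)/2$ sites has value at least $M$.

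A mixed integer linear program can be solved in polynomial time with an NP oracle. We can therefore determine the best accuracy of any method that solves polynomially many such programs of polynomial size.

**Corollary 2.** *Assume $\mathrm P^{\mathrm{NP}}\ne\Sigma_2^P$. Consider network instances with monotone profits on a minor-closed class $\mathcal G$ of graphs. The least $c\ge0$ for which a $c$-accurate bound is computable in polynomial time with an NP oracle is 0 if $\mathcal G$ omits some planar graph, and 1 otherwise. In both cases a single estimating problem attains it.*

*Proof.* A minor-closed class that omits a planar graph has bounded treewidth [16], and Theorem 2 applies. Otherwise apply Theorems 1 and 3. □

The reduction in Theorem 3 relies on the follower being almost indifferent between two replies. Our last theorem shows that, for a single estimating problem, the obstacle survives scaling the follower's costs by any constant factor. It uses the following extension of Feige's theorem [11], due to Ezra, Feldman, and Schlesinger [10, Proposition 3.2].

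Fix $K>1$ and $0<\varepsilon<1/e$. There is a polynomial reduction that maps a formula to an integer $q$ and a family of subsets of an $n$-element set, each of size $n/q$, with these properties:

(a) if the formula is satisfiable, then some $q$ of the sets cover all elements;

(b) if it is unsatisfiable, then any $\beta q$ of the sets, with $\beta\le K$, leave at least $(e^{-\beta}-\varepsilon)n$ elements uncovered.

**Theorem 4.** *Fix $\lambda\ge1$ and $c<1/\lambda$. Suppose that a polynomial algorithm assigns to every instance with monotone profits a mixed integer linear maximization problem whose optimal value $H'$ satisfies*
$$\mathrm{OPT}\le H'\le\mathrm{OPT}_\lambda+cW.$$
*Then $\mathrm{NP}=\mathrm{coNP}$.*

*Proof.* We may assume that $c$ is positive and rational. Choose a rational $\theta$ with $c<\theta<1/\lambda$. The function $h(t)=t-\theta\ln t$ strictly decreases on $(0,\theta]$. Choose $0<\varepsilon<1/e$ so that
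$$c+\varepsilon<\theta,\qquad h(c+\varepsilon)>h(\theta)+\varepsilon, \tag{15}$$
and apply the reduction with $K=1/\theta$.

The elements are the consumers. Each set is a site with $f_i=\infty$ and $g_i=\theta n/q$. One more site $i^*$ has $f_{i^*}=0$ and $g_{i^*}=\infty$. A consumer ranks first the sets containing it, then $i^*$, and then the other sets. It brings profit 1 at the sites of the first two kinds and 0 at the rest. A common scaling makes the data integral; we keep the present units. Then $W=n$, and $\mathrm{OPT}$ is the number of elements left uncovered by a best reply to $\{i^*\}$.

Suppose that the formula is satisfiable. At the costs $\lambda g$, a reply covering $n'$ elements earns at most $(1-\lambda\theta)n'$, while the cover in (a) earns $(1-\lambda\theta)n$. So $\mathrm{OPT}_\lambda=0$ and $H'\le cn$. There is also a *fractional cover*, that is, a vector $\xi\ge0$ with $\sum_i\xi_i\le q$ and $\sum_{i\ni j}\xi_i\ge1$ for all $j$.

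Suppose that the formula is unsatisfiable and a fractional cover $\xi$ exists. Open each set $i$ independently with probability $1-\theta^{\xi_i}\le\xi_i\ln(1/\theta)$. Each element stays uncovered with probability at most $\theta$, so the follower's expected profit is at least $(1-h(\theta))n$.

Let a best reply use $\beta q$ sets and leave $\delta n$ elements uncovered. Then $\delta+\theta\beta\le h(\theta)$. Its profit is nonnegative, so $\beta\le K$, and (b) gives $\beta\ge-\ln(\delta+\varepsilon)$. Hence $h(\delta+\varepsilon)\le h(\theta)+\varepsilon$. By (15), $\delta>c$, and so $H'\ge\mathrm{OPT}>cn$.

Thus the formula is unsatisfiable if and only if there is no fractional cover or $H'>cn$. The first condition can be checked by linear programming. The second is certified by a feasible solution of polynomial size. So unsatisfiability lies in NP. □

Since $\mathrm{OPT}_\lambda\ge0$, Theorem 4 shows that, unless $\mathrm{NP}=\mathrm{coNP}$, no estimating problem constructed in polynomial time improves the coefficient of $W$ in Corollary 1. Problem $\mathfrak E(y)$ attains this coefficient for all $\lambda\ge1$ simultaneously.
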